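\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theo}{Theorem}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{On uniqueness and exact computation of the fixed-point dispatch for storage fleets with partial availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers a heterogeneous storage fleet that must deliver a known power profile, without cross-charging, while its devices are only partially available. Angeli, Dong and Strbac reduced this task to one with full availability by augmenting the initial energies. Their augmentation is a Brouwer fixed point, which they conjectured can be found by iteration. We make the reduction constructive. For measurable time-varying power limits, and any demand not exceeding the available power, a backward sweep with at most $N-1$ changes of priority among the $N$ devices produces a fixed point, and all fixed points give the same schedule. For data that are constant on each of $M$ time slots, the sweep takes $O(N\log(M+1))$ ordinary or parametric minimum cuts. We also disprove the conjecture: the iteration has a cycle for nine devices with equal ratings, one availability window each, and a feasible demand.
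\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{lectric} vehicles and other small storage devices can support a power system if they are operated as a fleet. An aggregator must then divide a requested power profile among units that differ in energy, power rating and connection times. Feedback rules are attractive for this purpose, since one state variable per device replaces a table of individual set-points.

When all devices are permanently connected and do not charge each other, the problem is well understood. The Greedy-Greatest-Discharge-Duration-First (GGDDF) policy draws first on the devices that could run longest at rated power. It serves every feasible demand and minimizes unserved energy otherwise \cite{pscc,tops,phtr}.

Angeli, Dong and Strbac \cite{ads} extended this policy to partial availability. They let absent devices discharge fictitiously, and credit each device in advance with the energy it will lose in this way. The credit influences the dispatch, so it has to be a fixed point of a certain map $\Lambda$. Their main result \cite[Theorem 1]{ads} states that, at any fixed point, the demand is feasible exactly when an augmented demand is feasible for a fully available fleet. The fixed point comes from Brouwer's theorem, for availability sets that are finite unions of intervals. It is sought numerically with a general-purpose solver, without a guarantee of success. On the basis of simulations, \cite[Section III-A]{ads} conjectures that iterating $\Lambda$ finds it from any starting point.

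Other work has concentrated on the set of feasible aggregate profiles. Exact models are developed in \cite{ads2,panda}, and \cite{mukhi} gives a description by generalized polymatroids, with time-varying limits and a vertex-based disaggregation method. In discrete time, feasibility can also be decided by a network flow \cite{horn,jacquot}. These methods supply some feasible schedule, but not the initial state that the feedback policy needs. To our knowledge, the computation of that state, the uniqueness of the resulting schedule, and the conjecture have remained open.

The present paper settles these three questions.
\begin{itemize}
\item It replaces Brouwer's theorem by a finite construction, valid for arbitrary measurable power limits. For piecewise constant data the construction is exact, and its number of arithmetic operations is polynomial in the numbers of devices and time slots (Theorem \ref{main}).
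\item It shows that the schedule is the same at every fixed point, although the fixed points can form a continuum (Theorem \ref{main}).
\item It shows that the iteration can cycle, even with equal ratings and single windows, which is the class simulated in \cite{ads} (Theorem \ref{cycle}). With unequal ratings and one device that connects twice, the only fixed point can be unstable under every amount of damping (Theorem \ref{unstable}).
\end{itemize}
The construction uses three classical tools. It starts from Fujishige's lexicographically optimal base \cite{fuji}. It moves until a constraint becomes tight and then keeps that constraint, as in the algorithmic proof of Carath\'eodory's theorem \cite{gls}. Its steps are computed by the parametric flow algorithm of \cite{ggt}.

\section{Problem formulation and main result}

\subsection{System description and objectives}

Consider a set $\N$ of $N$ devices over the horizon $\T=[0,T]$. Device $j$ has rating $\bar P_j>0$ and initial energy $E_j\ge0$, hence initial \emph{time-to-discharge} $x^0_j=E_j/\bar P_j$. Its availability is a measurable function $a_j:\T\to[0,1]$, and its power limit is $p_j(t)=a_j(t)\bar P_j$. In \cite{ads}, $a_j$ is the indicator of a set $\A_j$.

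For a vector $v$ and $S\subseteq\N$ we write $v[S]=\sum_{j\in S}v_j$, and we often omit the argument $t$. The demand $d$ is measurable, and we assume throughout that
\begin{equation}\label{standing}
0\le d(t)\le p(t)[\N],\qquad t\in\T .
\end{equation}
This is needed for any dispatch to exist, and is implicit in \cite{ads}.

A \emph{schedule} is a measurable $u$ with $0\le u\le p$ and $u[\N]=d$. Schedules that agree almost everywhere are identified. The \emph{terminal state} of $u$ has components $x^0_j-\bar P_j^{-1}\int_\T u_j\,dt$. The demand is \emph{feasible} if some schedule has a nonnegative terminal state. The energy that a set $S$ delivers in $[0,t]$ is at most
\[
f_t(S)=\int_0^t\min\{d,p[S]\}\,ds .
\]
The integrand is a concave function of $p[S]$, so $f_t$ is submodular.

\subsection{The GGDDF policy with fictitious discharge}

A priority order with ties is described by a \emph{chain} $\C$ of sets $\emptyset=U_0\subsetneq\dots\subsetneq U_G=\N$, with \emph{blocks} $B_k=U_k\setminus U_{k-1}$. For $j\in B_k$ define the rate and the power
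\begin{equation}\label{rate}
\rho^\C_j=\begin{cases}
1 & \text{if } p[U_k]\le d,\\
(d-p[U_{k-1}])/p[B_k] & \text{if } p[U_{k-1}]\le d<p[U_k],\\
0 & \text{if } d<p[U_{k-1}],
\end{cases}
\qquad u^\C_j=p_j\rho^\C_j .
\end{equation}
For $x\in\mathbb R^N$, let $\C(x)$ consist of $\emptyset$ and the sets $\{i:x_i\ge x_j\}$, $j\in\N$. The closed loop of \cite{ads} is
\begin{equation}\label{loop}
\dot x(t)=-\rho^{\C(x(t))}(t),\qquad x(0)=y .
\end{equation}
An absent device delivers no power, but its state may still decrease. Two elementary lemmas are proved in Appendix \ref{applemmas}. The second extends properties listed in \cite{ads}.

\begin{lemma}\label{point}
Fix a time $t$ and a chain $\C$.
\begin{enumerate}
\item The rate of $B_k$ is non-increasing in $k$, and $u^\C[U]=\min\{d,p[U]\}$ for all $U\in\C$.
\item Among the vectors $0\le u\le p$ satisfying these equalities, $u^\C$ is the only minimizer of $J_t(u)=\sum_{j:p_j>0}u_j^2/p_j$.
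\item Merging consecutive blocks of equal rate does not change $\rho^\C$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{flow}
For each $y\in\mathbb R^N$, (\ref{loop}) has a unique absolutely continuous solution $\varphi(\cdot,y)$. Moreover, $\C(\varphi(t,y))\subseteq\C(\varphi(s,y))$ whenever $s\le t$.
\end{lemma}

Let $\rho^y$ and $u^y$ be the rates and powers along this solution. By (\ref{standing}) and Lemma \ref{point}, $u^y$ is a schedule. Define the fictitious discharge, the augmentation map and the augmented demand by
\[
\Delta_j(y)=\int_\T(1-a_j)\rho^y_j\,dt,\qquad
\Gamma(y)=x^0+\Delta(y),\qquad
\tilde d^{\,y}=\sum_{j\in\N}\bar P_j\rho^y_j .
\]
The map $\Lambda$ of \cite{ads} is $\Gamma$ written in the coordinates $\lambda_j\in[0,1]$ given by $y_j=x^0_j+\lambda_j\int_\T(1-a_j)\,dt$. Integrating (\ref{loop}) gives $\varphi_j(T,y)=y_j-\Delta_j(y)-\bar P_j^{-1}\int_\T u^y_j\,dt$. Therefore
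\begin{equation}\label{criterion}
\Gamma(y)=y\iff \varphi(T,y)\text{ is the terminal state of }u^y .
\end{equation}

\subsection{Constructive reduction to full availability}

Blocks can only merge as time advances, so they can only split when time is reversed. We therefore begin at the end of the horizon. Let $w$ minimize $\sum_j(E_j-w_j)^2/\bar P_j$ subject to $w[S]\le f_T(S)$ for all $S$, with equality for $S=\N$. Put $z_j=(E_j-w_j)/\bar P_j$. Fujishige's theorem \cite{fuji}, \cite[Section 9]{fujibook}, applied to the submodular function $f_T(S)-E[S]$, states that $w$ exists and that
\begin{equation}\label{base}
w[U]=f_T(U)\qquad\text{for all }U\in\C(z).
\end{equation}

The \emph{backward sweep} keeps a time $t$, a chain $\C$, and the vector $e$ of energies still to be allocated to $[0,t]$.
\begin{enumerate}
\item Set $t=T$, $\C=\C(z)$ and $e=w$.
\item For $s\in[0,t]$ define the slack
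\[
g_s(S)=f_s(S)-e[S]+\int_s^tu^\C[S].
\]
Let $t'$ be the least $s$ such that $g_s(S)\ge0$ for all $S$. Record $\C_s=\C$ for $s\in(t',t]$.
\item If $t'=0$, stop and return $y^*=z+\int_0^T\rho^{\C_s}(s)\,ds$.
\item Otherwise choose $S$ with $g_{t'}(S)=0$ and $g_s(S)<0$ for all $s<t'$. Subtract $\int_{t'}^tu^\C$ from $e$. Then add to $\C$ the sets $S_k=U_{k-1}\cup(S\cap U_k)$, set $t=t'$, and go to step 2.
\end{enumerate}

Our main result is as follows.

\begin{theo}\label{main}
Consider a fleet with measurable availabilities and a measurable demand satisfying (\ref{standing}).
\begin{enumerate}
\item The backward sweep is well defined, performs step 4 at most $N-1$ times, and returns a fixed point of $\Gamma$.
\item Every fixed point $y$ gives the same schedule $u^y=u^*$, and its terminal state is $z$.
\item For every fixed point $y$, the following are equivalent: (a) $d$ is feasible; (b) $\tilde d^{\,y}$ is feasible for the fully available fleet started at $y$; (c) $z\ge0$.
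\item Suppose that $d$ and the $a_j$ are constant on each of $M$ intervals partitioning $\T$. Then the sweep needs $O(N\log(M+1))$ ordinary or parametric minimum cuts on $N+M+2$ nodes, and
\[
O\big(N^2M(N+M)\log^2(N+M)\big)
\]
arithmetic operations in total. For rational data, its switching times and its output are rationals of polynomial encoding length.
\end{enumerate}
\end{theo}

The equivalence of (a) and (b), for indicator availabilities, is \cite[Theorem 1]{ads}. We prove the first three statements here and the fourth in Appendix \ref{appcost}.

\begin{proof}
i) \textit{Termination.} We show that, on each entry to step 2,
\begin{equation}\label{inv}
e[S]\le f_t(S)\ \text{ for all }S,\quad\text{with equality for }S\in\C .
\end{equation}
Initially this holds by (\ref{base}). Assume (\ref{inv}), which says that $g_t\ge0$ and that $g_t$ vanishes on $\C$. For almost every $s$,
\begin{equation}\label{slope}
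\frac{d}{ds}g_s(S)=\min\{d,p[S]\}-u^\C[S]\ge0,
\end{equation}
with equality for $S\in\C$. Thus $g_s(S)$ is continuous and non-decreasing in $s$, and every $g_s$ vanishes on $\C$. Each $S$ has a first time at which its slack is nonnegative, and $t'$ is the largest of these times. If $t'>0$, a set attaining this maximum is a valid choice in step 4.

Since $g_s$ is submodular,
\[
g_s(S\cap U_k)+g_s(U_{k-1})\ge g_s(S_k)+g_s(S\cap U_{k-1}).
\]
Summing over $k$ gives $g_s(S)\ge\sum_kg_s(S_k)$. At $s=t'$ the left side is zero and the terms on the right are nonnegative, so they all vanish. This proves (\ref{inv}) for the next round. For $s<t'$ the left side is negative, so some $S_k$ is not in $\C$. The number of blocks therefore increases, which can happen at most $N-1$ times.

ii) \textit{The output is a fixed point.} Let $r=w-\int_0^Tu^{\C_s}(s)\,ds$. In the last round, $g_0(S)=-r[S]$ is nonnegative for every $S$ and zero for $S=\N$. Hence $r=0$, and the recorded schedule has terminal state $z$.

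Put $x(t)=z+\int_t^T\rho^{\C_s}(s)\,ds$. For $s\ge t$ we have $\C(z)\subseteq\C_s\subseteq\C_t$. Consequently $z$ and each $\rho^{\C_s}(s)$ are constant on the blocks of $\C_t$ and non-increasing from one block to the next. The same is true of $x(t)$. So $\C(x(t))$ is obtained from $\C_t$ by merging the consecutive blocks on which $x(t)$ takes the same value.

Two absolutely continuous functions have equal derivatives at almost every point where they agree. For almost every $t$, the merged blocks thus have equal rates, and Lemma \ref{point} gives $\rho^{\C(x(t))}(t)=\rho^{\C_t}(t)$. It follows that $x=\varphi(\cdot,y^*)$ and that $u^{y^*}$ is the recorded schedule. As $x(T)=z$, (\ref{criterion}) yields $\Gamma(y^*)=y^*$.

iii) \textit{Uniqueness of the terminal state.} Write $u=u^{y^*}$. Let $y'$ be any fixed point, with schedule $u'$, energies $w'=\int_\T u'$ and terminal state $z'=\varphi(T,y')$. For $U\in\C(z')$, Lemmas \ref{point} and \ref{flow} give $w'[U]=f_T(U)\ge w[U]$. Also $w'[\N]=w[\N]$. The vector $z'$ is a multiple of $\mathbf 1$ plus a nonnegative combination of indicators of sets in $\C(z')$. Hence $\sum_jz'_j(w'_j-w_j)\ge0$, and in the same way $\sum_jz_j(w_j-w'_j)\ge0$. Adding these inequalities,
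\[
0\le\sum_j(z_j-z'_j)(w_j-w'_j)=-\sum_j\bar P_j(z_j-z'_j)^2 .
\]
Thus $z'=z$ and $w'=w$.

iv) \textit{Uniqueness of the schedule.} Let $t_0$ be the least time such that $u=u'$ almost everywhere on $[t_0,T]$, and suppose $t_0>0$. Since $w=w'$, we have $\int_0^{t_0}u=\int_0^{t_0}u'$. By Lemma \ref{flow}, the two trajectories have constant chains $\C$ and $\C'$ on some interval $I=(t_0-\varepsilon,t_0)$.

Each $U\in\C$ belongs to the chain of the first trajectory throughout $[0,t_0)$. Therefore
\[
\int_0^{t_0}u'[U]=\int_0^{t_0}u[U]=f_{t_0}(U).
\]
Because $u'[U]\le\min\{d,p[U]\}$, equality holds almost everywhere on $[0,t_0]$. For almost every $t\in I$, then, $u'(t)$ is admissible in the minimization of Lemma \ref{point} that $u(t)$ solves, so $J_t(u(t))\le J_t(u'(t))$. The same argument with $\C'$ gives the reverse inequality. The minimizer is unique, so $u=u'$ almost everywhere on $I$. This contradicts the choice of $t_0$.

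v) \textit{The equivalences.} Assume (a), and let $\hat u$ be a schedule with nonnegative terminal state. Following \cite{ads}, set $\tilde u_j=\hat u_j+(1-a_j)\bar P_j\rho^y_j$. Then $0\le\tilde u_j\le\bar P_j$, $\tilde u[\N]=\tilde d^{\,y}$, and $\int_\T\tilde u_j\le\bar P_j(x^0_j+\Delta_j(y))=\bar P_jy_j$. This is (b).

Now let $\tilde u$ be any schedule establishing (b), and put $R=\{j:z_j<0\}$. By Lemma \ref{flow}, $\N\setminus R$ belongs to the chain at all times. At each time, either $\rho^y$ vanishes on $R$ or it equals one on $\N\setminus R$. In both cases $\sum_{j\in R}\bar P_j\rho^y_j\le\tilde u[R]$. Hence
\[
\sum_{j\in R}\bar P_jz_j\ge\sum_{j\in R}\Big(\bar P_jy_j-\int_\T\tilde u_j\Big)\ge0 ,
\]
which forces $R=\emptyset$ and proves (c). Finally, (c) implies (a), with the schedule $u^*$.
\end{proof}

\section{Discussion and interpretations}

\subsection{What the policy computes}

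Theorem \ref{main} describes the dispatch of \cite{ads} without fictitious energy. The terminal times-to-discharge are made as equal as availability permits. Going back in time, tied devices share their load in proportion to their power limits. They are separated only when further sharing would leave a subset unable to deliver its remaining energy.

Feasibility alone can be decided by one maximum flow, and we do not claim to do that faster. The additional work yields $N$ numbers from which the feedback (\ref{loop}) regenerates the whole schedule, however many slots there are.

\subsection{Non-uniqueness of the fixed point}

Take the two-device fleet of \cite[Section III-B]{ads}: unit ratings, $x^0=(3,6)$, $\A_1=[0,5]$ and $\A_2=\T=[0,12]$. Let $d$ be the indicator of $[0,3]\cup[5,11]$. Here $z=(0,0)$, so the sweep starts with one block. The slack of $\{1\}$ is zero for $s\ge3$ and equals $(s-3)/2$ for $s<3$. The block splits at time $3$, and the output is $y^*=(9,6)$. This agrees with the value $\lambda_1=6/7$ found in \cite{ads}.

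Every $(9+\varepsilon,6)$ with $0\le\varepsilon\le1$ is also a fixed point, because device 1 sheds the excess fictitiously during $[11,12]$. Statement 2 of Theorem \ref{main} therefore cannot be strengthened to uniqueness of $y$.

\section{On convergence of the fixed-point iteration}

We now show that iterating $\Gamma$, or equivalently $\Lambda$, is not a reliable substitute for the sweep. Both examples lie within the model of \cite{ads}.

\begin{theo}\label{cycle}
There is a fleet of nine devices with unit ratings, each available on a single interval, and a feasible demand with values in $\{0,1\}$, for which $\Lambda$ has an orbit of least period $126$.
\end{theo}

The fleet, given in Appendix \ref{appcycle}, consists of three triples. In each triple, fictitious discharge confines a late device between the other two before it connects. Its state on arrival can then move only a little from one iteration to the next, while the error in its credit accumulates. Staggered departures couple the three triples asymmetrically, and this sustains the oscillation.

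The usual remedy for oscillation is damping, that is,
\begin{equation}\label{damped}
y^{n+1}=y^n+\theta_n\big(\Gamma(y^n)-y^n\big),\qquad \theta_n\in(0,1].
\end{equation}
The next result, proved in Appendix \ref{appunstable}, shows that damping need not even give local convergence.

\begin{theo}\label{unstable}
There is a fleet of five devices with unequal ratings, one available on two intervals and the others on one, and a feasible demand, with the following properties. The map $\Gamma$ has exactly one fixed point and is affine near it, with a non-real eigenvalue of real part greater than one. For any step sizes, (\ref{damped}) can converge to the fixed point only if the iterates eventually lie in one particular affine subspace of codimension two.
\end{theo}

\section{Conclusions}

For fleets operating without cross-charging, the reduction from partial to full availability determines a single schedule. A finite backward sweep constructs that schedule together with an initial state for the feedback policy. The construction allows measurable time-varying power limits, and takes polynomially many operations for piecewise constant data. The conjecture that plain iteration converges from every starting point is false, even for single windows and equal ratings. Our cycle uses a specially chosen starting point, and we have not determined the behavior from $\lambda=0$. Network constraints and bidirectional operation are also left for future work.

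\appendices

\section{Proofs of Lemmas \ref{point} and \ref{flow}}\label{applemmas}

Statement 1 of Lemma \ref{point} follows directly from (\ref{rate}). The equalities in it fix the total $u[B_k]$ of every block. By the Cauchy--Schwarz inequality, $J_t$ is then minimized exactly when $u$ is proportional to $p$ on each block. This is statement 2.

For statement 3, note that at most one block has a rate in $(0,1)$. The rate of $B_k$ is one exactly when $p[U_k]\le d$. It is zero exactly when $p[U_{k-1}]\ge d$ and $p[U_k]>d$. Each condition passes to a union of consecutive blocks that satisfy it, and the other blocks are unaffected.

For Lemma \ref{flow}, consider any solution of (\ref{loop}). If $x_i\ge x_j$ then $\rho_i\ge\rho_j$, so $|x_i-x_j|$ is non-increasing. Each difference thus keeps its sign until it vanishes, and stays zero afterwards. This gives the inclusion of chains. It also shows that the solution must follow the rates $\rho^{\C(y)}$ until two blocks first meet, then those of the coarser chain, and so on. Conversely, this rule defines a solution, since the rates are bounded and measurable and there are at most $N-1$ meetings.

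\section{Proof of statement 4 of Theorem \ref{main}}\label{appcost}

i) \textit{The network.} Take a source, a sink, and one node for each device and each slot. Let $\ell_m$ be the length of the part of slot $m$ lying in $[0,s]$. Join device $j$ to slot $m$ with capacity $\ell_mp_j$, and slot $m$ to the sink with capacity $\ell_md$, using the values of $p_j$ and $d$ in that slot. The cheapest cut whose source side contains exactly the devices in $S$ has capacity $f_s(S)$. Arcs from the source to the devices, and from the devices to the sink, add any desired term $b[S]$ up to a constant.

We use the following result of \cite{ggt}. Consider a network with $n$ nodes and $\nu$ arcs. Suppose the source capacities are non-decreasing affine functions of a parameter, the sink capacities are non-increasing affine functions of it, and the others are constant. Then all breakpoints of the minimum cut value, with the corresponding cuts, can be found in $O(n\nu\log(n^2/\nu))$ operations. For $v\ge0$ or $v\le0$, after changing the sign of $\theta$ if necessary, this computes
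\begin{equation}\label{param}
\theta\mapsto\min_S\{f_s(S)+b[S]+\theta v[S]\}
\end{equation}
on a bounded interval, with a minimizer for each affine piece. The cost is $O(NM(N+M)\log(N+M))$.

ii) \textit{Step 1.} For every $S$,
\[
f_T(S)-E[S]+\theta\bar P[S]\ge\sum_{j\in S}\bar P_j(\theta-z_j),
\]
with equality on $\C(z)$ by (\ref{base}). If $\theta$ is not a component of $z$, the only minimizer of the left side is therefore $\{j:z_j>\theta\}$. Since $x^0_j-T\le z_j\le x^0_j$, one computation of the form (\ref{param}) gives $z$.

iii) \textit{Steps 2 and 4.} One minimum cut tests whether $g_s\ge0$, and this property is monotone in $s$. If it fails at $s=0$, bisect among $t$ and the slot boundaries below $t$. After $O(\log(M+1))$ tests we obtain consecutive points $\alpha<\beta$ with $t'\in(\alpha,\beta]$. By (\ref{slope}), for $0\le\theta\le\beta-\alpha$,
\[
g_{\alpha+\theta}(S)=\min\big\{g_\alpha(S)+\theta(p-u^\C)[S],\ \ g_\alpha(S)+\theta d-\theta u^\C[S]\big\}.
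\]
Minimize each of the two expressions over $S$ using (\ref{param}). Both resulting functions are non-decreasing and negative at $\theta=0$, and $t'-\alpha$ is the larger of their first zeros. For the function attaining it, the minimizer on the piece just to the left of that zero is a valid set for step 4.

There are at most $N$ rounds, and each network is assembled in $O(NM)$ operations. This gives the stated bounds.

iv) \textit{Encoding length.} By (\ref{base}), on a block $B_k$ of $\C(z)$ the vector $z$ equals $(E[B_k]-f_T(U_k)+f_T(U_{k-1}))/\bar P[B_k]$, which has polynomial length. Put $t_0=T$. Let round $k$ use the chain $\C^k$ and end at $t_k>0$ with the set $S^k$. Then
\[
f_{t_k}(S^k)+\sum_{l\le k}\int_{t_l}^{t_{l-1}}u^{\C^l}[S^k]=w[S^k].
\]
Assign each $t_k$ to the slot containing the times just before it. These equations then form a triangular linear system of order less than $N$, with coefficients of polynomial length. Its diagonal entries are the left slopes of the slacks of $S^k$ at $t_k$, which are positive. By Cramer's rule the $t_k$ have polynomial length, and so does $y^*$.

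\section{Proof of Theorem \ref{cycle}}\label{appcycle}

i) \textit{The fleet.} Let $H=10^5$, $T=14H$ and $c=(7,3,5)$. For $i=1,2,3$ put $s_i=3(3-i)H$ and $h_i=(7-2i)H$. Triple $i$ consists of the devices $i^+$, $i^-$ and $i^\circ$, all of unit rating, with windows
\[
\A_{i^\pm}=[s_i,s_i+3H],\quad
\A_{1^\circ}=[8H,12H],\quad
\A_{2^\circ}=[5H,14H],\quad
\A_{3^\circ}=[2H,14H].
\]
Thus $i^\circ$ connects at $s_i+2H$. The demand is $0$ on the three intervals $(s_i+H,s_i+2H)$ and $1$ elsewhere. For $v,b\in\mathbb R^3$ with entries of modulus at most $H/50$, define $y(v,b)$ by
\[
y_{i^+}=s_i+h_i+H+v_i+c_i,\quad
y_{i^-}=s_i+h_i+v_i-c_i,\quad
y_{i^\circ}=s_i+h_i+H+b_i .
\]
Set
\[
\xi_i=\min\{\max\{b_i,v_i-c_i\},v_i+c_i\},\qquad
m=\frac{2v+\xi}{3},\qquad
Q=\frac14\begin{pmatrix}2&2&0\\1&1&2\\1&1&2\end{pmatrix}.
\]

ii) \textit{The trajectory from $y(v,b)$.} Triple 1 starts above triple 2, which starts above triple 3. During $[s_i,s_i+3H]$, the triples above triple $i$ are absent and fall at rate one, while those below are idle. By (\ref{rate}), triple $i$ passes through three phases of length $H$.
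\begin{itemize}
\item First $d=1$ and only $i^\pm$ are present. Device $i^-$ rests at $h_i+v_i-c_i$, and $i^+$ falls to $h_i+v_i+c_i$. Device $i^\circ$ falls at rate one until it meets $i^-$, so it ends at $h_i+\max\{b_i,v_i-c_i\}$.
\item Next $d=0$ and both $i^\pm$ rest. Device $i^\circ$ falls only while it is above $i^+$, so it ends at $h_i+\xi_i$.
\item Finally $d=1$ and all three are present. Their sum falls at rate one, and they merge within time $4c_i$. They end together at $h_i-H/3+m_i$.
\end{itemize}
Along this motion, the states of triple $i$ minus $\max\{s_i-t,0\}$ stay in $[h_i-H/2,h_i+5H/4]$. The triples therefore keep their order on $[0,9H]$, as the description assumed.

After $9H$ only the devices $i^\circ$ can be present. Triple 1 falls at rate one and meets triple 2 after time $2H+m_1-m_2$. The two continue at rate $1/2$ and reach $13H/6+(Qm)_1$ at time $12H$, when $1^\circ$ leaves. This block then falls at rate one, meets triple 3, and continues at rate $1/2$. All nine devices end at $5H/12+(Qm)_3$. Note that $(Qm)_2=(Qm)_3$.

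iii) \textit{The reduced iteration.} A device with window $[t_1,t_2]$ has $\Delta_j=y_j-x_j(t_1)+x_j(t_2)-x_j(T)$. Up to constants independent of $(v,b)$, this gives
\[
\Delta_{i^\pm}=m_i-(Qm)_3,\qquad
\Delta_{i^\circ}=b_i-\xi_i+(Qm)_i-(Qm)_3 .
\]
Choose $x^0=y(0,0)-\Delta(y(0,0))$. Then $y(0,0)$ is a fixed point, and by (\ref{criterion}) its schedule has terminal state $(5H/12)\mathbf 1$. Hence $x^0>0$ and $d$ is feasible. Moreover,
\begin{equation}\label{reduced}
\Gamma(y(v,b))=y(m,\ b-\xi+Qm)-(Qm)_3\mathbf 1 .
\end{equation}
Adding a multiple of $\mathbf 1$ to $y$ changes no priorities, and so does not change $\Gamma(y)$. It is thus enough to find a periodic orbit of $(v,b)\mapsto(m,b-\xi+Qm)$ within the stated bounds.

Write $X=b-v$ and $L=I-Q$. If there are signs $\sigma_i=\pm1$ with $\sigma_iX_i\ge c_i$, then $\xi_i=v_i+c_i\sigma_i$ and the map becomes
\begin{equation}\label{relay}
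v_i'=v_i+c_i\sigma_i/3,\qquad X_i'=X_i-c_i\sigma_i-(Lv')_i .
\end{equation}

iv) \textit{The cycle.} For integers $1\le k\le63$ let
\[
\sigma(k)=1,\qquad \tau(k)=k-\frac{65}{2},\qquad \pi(k)=\frac{k(64-k)}{2}-\frac{63}{4}.
\]
Extend each sequence to $\mathbb Z$ so that it changes sign when $k$ increases by $63$. Direct substitution, including at $k=63$, shows that
\begin{equation}\label{diff}
\tau(k+1)-\tau(k)=\sigma(k),\qquad \pi(k+1)-\pi(k)=-\tau(k+1).
\end{equation}
With $(n_1,n_2,n_3)=(84,42,0)$, define
\[
v^n_i=\frac{c_i}{3}\tau(n-n_i),\qquad
X^n_i=\frac13\sum_{l=1}^3L_{il}c_l\,\pi(n-n_l)-c_i\tau(n-n_i).
\]
By (\ref{diff}), these sequences satisfy (\ref{relay}) with $\sigma_i=\sigma(n-n_i)$. Since $|\tau|<32$ and $|\pi|<500$, all entries of $v^n$ and of $b^n=v^n+X^n$ are below $1500<H/50$ in modulus.

It remains to check that $\sigma(n-n_i)X^n_i\ge c_i$. By the sign symmetry, it suffices to show that $Y_i(k)=12(X_i^{n_i+k}-c_i)$ is nonnegative for $1\le k\le63$. On this range,
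\[
Y_i(k)=\alpha_i\pi(k)-\beta_i\pi(k+42)-\gamma_i\pi(k-42)-12c_i\Big(k-\frac{63}{2}\Big),
\]
with the following coefficients and end values:
\[
\begin{array}{c|ccc|cc}
i&\alpha_i&\beta_i&\gamma_i&Y_i(1)&Y_i(63)\\\hline
1&14&6&0&168&252\\
2&9&10&7&6&420\\
3&10&7&3&276&84
\end{array}
\]
The end values use $\pi(1)=\pi(63)=15.75$, $\pi(43)=\pi(21)=435.75$ and $\pi(-41)=\pi(105)=-446.25$.

By (\ref{diff}), the second difference of $Y_i$ at $2\le k\le62$ is $-\alpha_i+\beta_i\sigma(k+42)+\gamma_i\sigma(k-42)$. Here $\sigma(k+42)=1$ only for $k\le21$, and $\sigma(k-42)=1$ only for $k\ge43$. The second difference is therefore at most $-\alpha_i+|\beta_i-\gamma_i|<0$. Each $Y_i$ is concave with positive end values, hence positive throughout.

By (\ref{reduced}), the points $\Gamma(y(v^n,b^n))$ form a periodic orbit of $\Gamma$. They lie in its range, so they correspond to points $\lambda\in[0,1]^9$. The increments of $v^n_1-v^n_3$ have the sign $\sigma(n-84)$, so the least period is $126$.

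\section{Proof of Theorem \ref{unstable}}\label{appunstable}

i) \textit{The fleet.} Take devices $0,\dots,4$ with ratings $(1,50,100,100,2550)$ and
\[
\A_0=\A_4=\T=[0,8],\quad \A_1=[0,2]\cup[6,8],\quad \A_2=[0,4],\quad \A_3=[0,6].
\]
For $k=1,\dots,4$, slot $k$ is $[2k-2,2k]$. The demand in it is $q_k$, where $q=(1,1,1,51)$. This equals the available power of devices $0,\dots,k-1$ in that slot. Define
\begin{equation}\label{levels}
\ell_0=y_0,\qquad \ell_k=\frac{q_k\ell_{k-1}+\bar P_ky_k-2q_k}{q_k+\bar P_k}.
\end{equation}
Let $y^*$ be given recursively by $y_0=10$ and $y_k=\ell_{k-1}-1$.

From $y^*$, the block $\{0,\dots,k-1\}$ enters slot $k$ at level $\ell_{k-1}$ and falls at rate one. It meets device $k$ at mid-slot, and the merged block ends the slot at $\ell_k$. Later devices are idle. For $y$ near $y^*$ the meetings stay inside their slots, so (\ref{levels}) still gives the levels, and
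\[
\Delta(y)=(0,\ \ell_1-\ell_3,\ \ell_2-\ell_4,\ \ell_3-\ell_4,\ 0)
\]
is affine. Set $x^0=y^*-\Delta(y^*)$. Then $y^*$ is a fixed point with terminal state $\ell_4\mathbf 1>0$, so $x^0>0$ and $d$ is feasible.

ii) \textit{Uniqueness.} By Theorem \ref{main}, any fixed point has the same schedule and terminal state as $y^*$. This determines the trajectory of device 0, which is always present. In the second half of slot $k$, devices $0$ and $k$ both have a rate in $(0,1)$, so they lie in the same block. Device $k$ is present on all of $[0,2k]$, so its initial state is determined too.

iii) \textit{The eigenvalue.} Consider the linear part of (\ref{levels}), and put $\delta_k=\ell_{k-1}-\ell_k$. It reads $\delta_k=r_k(\ell_k-y_k)$ with $r=(50,100,100,50)$. For a complex $\omega\ne1$, set $\ell_4=1$, $y_4=0$, and $y_k=(1-\omega)\Delta_k$ for $k=3,2,1$ in turn. This gives
\begin{align*}
\delta_4&=50, & \delta_3&=100(1+50\omega),\\
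\delta_2&=100(1+50\omega)(1+100\omega), & \delta_1&=50\big(51+\omega(\delta_2+\delta_3)\big),
\end{align*}
and consequently
\[
y_0=1+\sum_k\delta_k=51^2+200(1+50\omega)^3 .
\]
If $y_0=0$, then $y$ is an eigenvector with eigenvalue $\zeta=1/(1-\omega)$. It is nonzero because $\ell_4=1$.

Choose $1+50\omega=Ke^{\mathrm i\pi/3}$, where $K=(51^2/200)^{1/3}\in(2.3,2.4)$. Then $y_0=0$ and $\zeta$ is not real. The inequality $\operatorname{Re}\zeta>1$ is equivalent to $\operatorname{Re}\omega>|\omega|^2$, that is, to
\[
50(K/2-1)>K^2-K+1 .
\]
This holds, since the left side exceeds $7.5$ and the right side is below $4.4$.

iv) \textit{Damping.} Let $\eta$ be a left eigenvector for $\zeta$. Near $y^*$, a step of (\ref{damped}) multiplies $\eta(y^n-y^*)$ by $1+\theta_n(\zeta-1)$, whose modulus exceeds one. Convergence to $y^*$ therefore requires $\eta(y^n-y^*)=0$ for all large $n$. Since $\zeta$ is not real, the real and imaginary parts of $\eta$ are independent. This equation thus defines an affine subspace of codimension two.

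\end{document}
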